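# A Minimax Perspective on Failure Localization in Stationary Threshold Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the first rejected step of a reasoning trace can be located from its $L$ step deviations, assuming that rejection occurs at the first crossing of an unknown tolerance. The existing localization law treats the largest deviation in a high-tolerance limit, under regular variation or extremal independence. We show that its limiting accuracy can be arbitrarily close to zero. We then determine the exact minimax accuracy over stationary sequences for every $L$:

$$v_L=\frac{2\cdot4\cdots(2L-2)}{3\cdot5\cdots(2L-1)}\sim\frac{\sqrt\pi}{2\sqrt L}.$$

An explicit randomized rule that reads only record times guarantees $v_L$ at every tolerance, with no tail or mixing assumption. The tolerance may vary between traces, provided stationarity holds jointly with it. No rule guarantees more, even on finitely dependent, regularly varying sequences. For each fixed stationary regularly varying sequence, we also find the best limiting accuracy as the tolerance grows, and show that its worst case is asymptotic to $\sqrt{2/L}$.

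## 1 Introduction

When a generated proof fails and no step verifier is available, one may try to find the first bad step from the changes in the model's hidden state. Anonymous (2026), cited below as EVP, models this step as the first time a deviation sequence crosses a tolerance. The observer sees the deviations but does not know the tolerance. This raises a basic question: *how much localization accuracy does such a model guarantee, and which rule delivers it?*

The main result of EVP, its Theorem 3, analyzes the rule that selects the largest deviation. The sequence is stationary, the length $L$ is fixed, and a constant tolerance tends to infinity. Under extremal independence the accuracy tends to one. Under regular variation and a condition excluding ties, it tends to a functional $\pi_L(\Theta)$ of the spectral tail process. The theorem gives no guarantee at a finite tolerance and does not compare the largest deviation with other rules. It also requires a common tolerance, which the experiments in EVP do not support.

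We keep threshold crossing and stationarity, remove the other assumptions, and solve the resulting problem exactly. A change of rule is necessary, because the infimum of $\pi_L(\Theta)$ is zero for every $L\ge2$.

**Contributions.**

- An explicit localizer with accuracy at least $v_L$ under threshold coupling and shift invariance, at finite and possibly trace-specific tolerances (Theorem 1(i)).
- A matching upper bound for every $L$ and every localizer, using sequences that satisfy the assumptions of EVP's Theorem 3(i). For rank-based localizers the bound persists in the high-tolerance limit (Theorem 1(ii)–(iii)).
- The optimal high-tolerance accuracy for each stationary regularly varying sequence. It needs no condition on ties, is at least $\pi_L(\Theta)$ whenever EVP's formula applies, and has worst case $(1+o(1))\sqrt{2/L}$ (Theorem 2).
- A finite-tolerance bound in terms of the mean number of exceedances, sharp as $L\to\infty$, which recovers perfect localization under extremal independence (Proposition 4).

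## 2 Model and evaluation target

**Deviations and the first rejected step.** Fix $L\ge2$. Let $\mathbf Z=(Z_1,\dots,Z_L)$ be nonnegative step deviations and $M=\max_{t\le L}Z_t$.

**Hypothesis 1 (Trace-specific coupling).** There is a random variable $\tau\ge0$, possibly dependent on $\mathbf Z$, such that the trace fails exactly when $M>\tau$. On that event the first rejected step is $t^*=\min\{t:Z_t>\tau\}$. We assume $\mathbb P(M>\tau)>0$.

**Hypothesis 2 (Shift invariance).** The vectors $(\tau,Z_1,\dots,Z_{L-1})$ and $(\tau,Z_2,\dots,Z_L)$ have the same law.

EVP's model, a stationary sequence with constant $\tau$, satisfies both. The hypotheses also allow each trace to draw a latent task that determines its tolerance and the law of its stationary deviation sequence.

**Localizers and accuracy.** A *localizer* is a measurable map $\delta$ from $[0,\infty)^L$ to probability vectors on $\{1,\dots,L\}$. It does not observe $\tau$. It is *rank-based* if it depends only on the order relations among the coordinates. Its accuracy is

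$$\operatorname{Acc}(\delta)=\mathbb E\big[\delta_{t^*}(\mathbf Z)\mid M>\tau\big].$$

We write $\operatorname{Acc}_\tau$ when a constant tolerance varies. Uniform guessing has accuracy $1/L$.

A step $t$ is a *record* if $Z_t>Z_s$ for all $1\le s<t$. Step 1 and $t^*$ are records, and the last record is the earliest argmax.

**Regular variation.** A stationary sequence $(Z_t)_{t\in\mathbb Z}$ is regularly varying with index $\alpha>0$ if, for every window length,

$$\mathcal L\big(M/x,\ \mathbf Z/M\mid M>x\big)\Rightarrow\mathcal L(Y,Q),\qquad x\to\infty,\tag{1}$$

where $\mathbb P(Y>y)=y^{-\alpha}$ for $y\ge1$ and $Y$ is independent of $Q$. This is equivalent to the formulation through the spectral tail process $\Theta$ (Basrak & Segers, 2009; see Resnick, 2007, for the polar form).

Let $\mathcal R$ be the class in EVP's Theorem 3(i): stationary regularly varying sequences with continuous marginal and $\mathbb P(\Theta_j=1)=0$ for $j\ne0$. For these sequences, $\pi_L(\Theta)$ denotes the limiting accuracy of the argmax.

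## 3 Minimax localization framework

All proofs are in Appendix A.

### 3.1 A record localizer

Put $u_n=\binom{2n}{n}4^{-n}$, and define

$$v_L=\Big(\sum_{n=0}^{L-1}u_n\Big)^{-1}=\frac1{2Lu_L},\qquad q(i,n)=\binom{2n+i-1}{n-1}2^{-(2n+i-1)}\quad(i\ge0,\ n\ge1).$$

Given the records $1=r_1<\dots<r_R$ of a trace, the *record localizer* $\delta^*$ selects $r_j$ with probability

$$\delta^*_{r_j}=v_L\Big(1-\sum_{i=j}^Rq(i-j,\,L+1-r_i)\Big),\qquad 2\le j\le R,\tag{2}$$

and gives the remaining probability to step 1. For example, if $L=3$ and all steps are records, the probabilities are $(8,3,4)/15$.

### 3.2 Localization under arbitrary dependence

**Theorem 1 (Exact minimax localization).** *Let $L\ge2$ and assume Hypothesis 1.*

*(i) The weights (2) always define a probability vector. Under Hypothesis 2,*

$$\operatorname{Acc}(\delta^*)\ge v_L.$$

*(ii) For every localizer $\delta$ and $\varepsilon>0$, there are a finitely dependent sequence in $\mathcal R$ and a constant $\tau$ such that $\operatorname{Acc}_\tau(\delta)\le v_L+\varepsilon$.*

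*(iii) For every $\varepsilon>0$, there is a single finitely dependent sequence in $\mathcal R$ for which*

$$\limsup_{\tau\to\infty}\ \sup_{\delta\text{ rank-based}}\operatorname{Acc}_\tau(\delta)\le v_L+\varepsilon.$$

Thus $\max_\delta\inf\operatorname{Acc}(\delta)=v_L$. The value is the same whether the infimum runs over all models satisfying Hypotheses 1 and 2, or only over $\mathcal R$ with constant tolerances.

Table 1: Worst-case accuracy under Hypotheses 1 and 2 (%), from Theorem 1 and Proposition 3.

| Localizer | $L=2$ | $3$ | $5$ | $10$ | $20$ | $50$ |
|---|---|---|---|---|---|---|
| Argmax | 0 | 0 | 0 | 0 | 0 | 0 |
| Uniform | 50.0 | 33.3 | 20.0 | 10.0 | 5.0 | 2.0 |
| Record localizer | 66.7 | 53.3 | 40.6 | 28.4 | 19.9 | 12.6 |

The guarantee follows from a pathwise inequality. Any shortfall of $\delta^*_{t^*}$ below $v_L$ is covered by the change in a bounded potential when the window moves one step, and Hypothesis 2 makes the mean change zero. The upper bound uses a sequence built from critical binary trees. In that sequence, given the ranks, every record is equally likely to be the first exceedance.

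### 3.3 The optimal high-tolerance law

If the law of the sequence is fixed and the tolerance grows, magnitudes can carry information beyond ranks. For $z\ne0$, put $m_t(z)=\max_{s\le t}z_s$ and $m_0=0$. Define

$$d_t(z)=\frac{m_t(z)^\alpha-m_{t-1}(z)^\alpha}{m_L(z)^\alpha},\qquad\pi_L^*=\mathbb E\max_{t\le L}d_t(Q).$$

**Theorem 2 (Optimal conditional localization).** *Let $(Z_t)$ be stationary and regularly varying with index $\alpha$. Assume Hypothesis 1 with constant $\tau$. Fix $L$ and let $\tau\to\infty$.*

*(i) Conditional on failure, $(\mathbf Z/M,t^*)\Rightarrow(Q,t^\dagger)$, where $\mathbb P(t^\dagger=t\mid Q)=d_t(Q)$.*

*(ii) Every localizer, which may depend on the law of the sequence but not on $\tau$, satisfies $\liminf_\tau\operatorname{Acc}_\tau(\delta)\le\pi_L^*$. Some such localizer satisfies $\operatorname{Acc}_\tau(\delta)\to\pi_L^*$. If $t\mapsto d_t(Q)$ has an almost surely unique maximizer, selecting the earliest maximizer of $d_t(\mathbf Z)$ achieves this limit.*

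*(iii) On $\mathcal R$ we have $\pi_L^*\ge\pi_L(\Theta)$. For every sequence as above,*

$$\pi_L^*\ge\max\Big\{v_L,\ (1-4L^{-1/6})\sqrt{2/L}\Big\}.$$

*As $L\to\infty$, the infimum of $\pi_L^*$ over all these sequences, and its infimum over $\mathcal R$, are both asymptotic to $\sqrt{2/L}$.*

The optimal statistic is therefore the increase in the running maximum of $Z_t^\alpha$. Its advantage over the largest deviation can be as large as possible.

**Proposition 3 (Gradual build-up).** *For each $k\ge1$ there is a finitely dependent sequence in $\mathcal R$ such that, for all $L\ge2$,*

$$\pi_L(\Theta)=\frac{2k+L-2}{Lk+k(k-1)/2},\qquad\pi_L^*=\frac{L-1+k(k+1)/2}{Lk+k(k-1)/2}.$$

*For fixed $L$ and $k\to\infty$, the first quantity tends to zero and the second to one.*

### 3.4 Localization with limited clustering

Let $N=\#\{t\le L:Z_t>\tau\}$ and $\theta_L=1/\mathbb E[N\mid M>\tau]$. For a stationary sequence with constant tolerance,

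$$\theta_L=\frac{\mathbb P(M>\tau)}{L\,\mathbb P(Z_1>\tau)},$$

a finite-window version of the extremal index (Leadbetter et al., 1983).

Let $\delta^{(n)}$ draw $k\in\{1,\dots,n\}$ with probability $2(n+1-k)/(n(n+1))$ and select the $k$-th last record, or step 1 if there are fewer than $k$ records. In particular, $\delta^{(1)}$ is the argmax. For $0<\theta\le1$, put

$$\psi(\theta)=\max_{n\ge1}\frac{2(n+1-1/\theta)}{n(n+1)}.$$

**Proposition 4 (Clustering bound).** *Under Hypothesis 1 alone,*

$$\operatorname{Acc}(\delta^{(n)})\ge\frac{2(n+1-1/\theta_L)}{n(n+1)}.$$

*Hence the argmax has accuracy at least $2-1/\theta_L$, and $n=\lfloor2/\theta_L\rfloor-1$ gives accuracy at least $\psi(\theta_L)\ge\theta_L/(2-\theta_L)$. For each $\theta\in(0,1]$, some sequence in $\mathcal R$ satisfies*

$$\lim_{L\to\infty}\lim_{\tau\to\infty}\theta_L=\theta,\qquad\lim_{L\to\infty}\pi_L^*=\psi(\theta).$$

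For a stationary, extremally independent sequence and fixed $L$, Bonferroni's inequality gives $\theta_L\to1$ as $\tau\to\infty$. This recovers the perfect localization in EVP's Theorem 3(ii), with error at most $1/\theta_L-1$ at each tolerance.

## 4 Related work

**Extremes and random locations.** The threshold model and the argmax law are due to EVP, the closest earlier work. Tail processes come from Basrak & Segers (2009). The first exceedance and the first maximum are standard anchors for extremal clusters (Planinić, 2021), and Oesting & Schnurr (2019) derive limit laws for ordinal patterns in clusters. Samorodnitsky & Shen (2013) and Shen (2014) show how stationarity constrains the distributions of supremum locations and hitting times. Our question concerns predicting a hitting time from the path when the level is hidden.

**Error localization and guessing games.** Alvarez & Baheri (2026) bound the error of a first-crossing detector. They assume a margin at the first error, sub-exponential scores before it, and a threshold placed inside the margin. Theorem 1 uses shift invariance and requires no margin or calibrated threshold. Randomized rules against unknown values are familiar from Cover's guessing game (Gnedin, 2016). We know of no earlier determination of the minimax value studied here.

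**Methods.** The reduction to rank-based rules through Ramsey's theorem follows Moran et al. (1985). The encoding of binary trees as pattern-avoiding permutations is classical, and Borga (2018) uses binary Galton–Watson trees to compute consecutive-pattern frequencies in such permutations. Bounding stationary averages by adding a potential difference is standard in ergodic optimization (Jenkinson, 2019). The averaging over scales in Theorem 2 follows the Hunt–Stein idea (Lehmann & Romano, 2005).

## 5 Discussion and conclusion

Under threshold coupling, stationarity alone guarantees localization accuracy of order $L^{-1/2}$, and the exact guarantee is $v_L$. The largest deviation is reliable when failed traces usually contain one exceedance, but it can fail almost completely when large values build up gradually. Earlier records then contain the useful information.

**Limitations.** These are results about a model, and we report no experiments. Hypothesis 1 forces the rejected step to be a record. EVP observes this in only 35–43% of eligible failed proofs with $t^*\ge2$, and also finds positional trends, so our guarantees do not transfer directly to those provers. The rule $\delta^*$ is optimal in the worst case and can be less accurate than the argmax on a particular sequence. The constant $\sqrt2$ in Theorem 2(iii) is asymptotic, and we do not determine that infimum at each finite $L$.

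## A Proofs

### A.1 Two random-walk identities

Run a simple symmetric random walk from zero. For $n\ge1$, let $-D_n$ be its minimum up to its $n$-th upward step. Then $0\le D_1\le D_2\le\cdots$. Put

$$b(i,n)=\mathbb P(D_n\ge i),\qquad g(i,n)=\sum_{k=1}^nq(i,k),\qquad b(i,0)=g(i,0)=0.$$

**Lemma 5.** *For $i\ge0$ and $n\ge1$, $\mathbb P(D_n=i)=q(i,n)$. In particular $\mathbb P(D_n=0)=u_n$. For $i,n\ge0$,*

$$g(i,n)-g(i+1,n)=b(i+2,n).\tag{3}$$

*Proof.* The event $D_n\ge i$ means that the walk reaches $-i$ after at most $n-1$ upward steps. Put $k=2n+i-1$. By parity, this event is the same as reaching $-i$ by time $k$. Likewise, $D_n\ge i+1$ means reaching $-i-1$ by time $k$. Thus $D_n=i$ exactly when the minimum through time $k$ equals $-i$. By reflection, this has the same probability as ending at $-i$ or $-i-1$ at time $k$. Only the latter has the right parity, and its probability is $\binom{k}{n-1}2^{-k}$.

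Let $A(s)$ be the generating function of the number of upward steps before the first visit to $-1$. Conditioning on the first step gives

$$A=\tfrac12+\tfrac12sA^2,\qquad\text{and hence}\qquad(1-A)^2=(1-s)A^2.\tag{4}$$

By the strong Markov property, $\sum_nb(i,n)s^n=sA^i/(1-s)$. Therefore

$$\sum_ng(i,n)s^n=\frac{sA^i(1-A)}{(1-s)^2}.$$

The left side of (3) thus has generating function $sA^i(1-A)^2/(1-s)^2=sA^{i+2}/(1-s)$, which is that of the right side. ∎

### A.2 Proof of the minimax guarantee

For $J=\{t_1<\dots<t_k\}\subseteq\{1,\dots,L\}$, define

$$h(J)=\sum_{i=1}^kg(i-1,L-t_i),\qquad J^\downarrow=\{t-1:t\in J,\ t\ge2\},$$

$$w(J)=\mathbf 1\{J\ne\emptyset\}+h(J)-h(J^\downarrow).$$

In particular $h(\emptyset)=w(\emptyset)=0$.

**Deleting the smallest element does not increase $h$.** Write $n_i=L-t_i$, so that $n_i\le n_1$. By (3) and the monotonicity of $b(i,\cdot)$,

$$h(J)-h(J\setminus\{t_1\})=g(0,n_1)-\sum_{i=2}^kb(i,n_i)\ge g(0,n_1)-\sum_{i=2}^kb(i,n_1)=g(k-1,n_1)\ge0.\tag{5}$$

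**The weights $w$ are nonnegative.** If $J\ne\emptyset$ and $1\notin J$, then

$$w(J)=1-\sum_{i=1}^kq(i-1,n_i+1).\tag{6}$$

The events $\{D_{n_i+1}=i-1\}$ are disjoint, because $i<j$ implies $D_{n_i+1}\ge D_{n_j+1}$. Hence $w(J)\ge0$.

If $1\in J$, put $J'=J\setminus\{1\}$. Since $J^\downarrow=(J')^\downarrow$, inequality (5) gives $w(J)\ge w(J')\ge0$.

**The weights have the correct sum.** Let $1=r_1<\dots<r_R$, let $J_j=\{r_j,\dots,r_R\}$, and now write $n_i=L-r_i$. Expand $\sum_{j=1}^Rw(J_j)$, and assign to each record one of the $R$ indicator terms together with all $g$-terms involving that record.

Record $r_1$ contributes $1+g(0,L-1)=1/v_L$. A record $r_i$ with $i\ge2$ contributes

$$\begin{aligned}
&1+\sum_{a=0}^{i-1}g(a,n_i)-\sum_{a=0}^{i-2}g(a,n_i+1)-g(i-2,n_i+1)\\
&\quad=\Big(1-\sum_{a=0}^{i-1}q(a,n_i+1)\Big)-\big(g(i-2,n_i+1)-g(i-1,n_i+1)\big)=0.
\end{aligned}$$

The last term in the first line comes from $J_1^\downarrow$. Both brackets in the second line equal $b(i,n_i+1)$ by Lemma 5.

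Thus the numbers $v_Lw(J_j)$ are nonnegative and sum to one. By (6) they agree with (2) for $j\ge2$. Consequently $\delta^*$ is a localizer, and $\delta^*_{r_j}=v_Lw(J_j)$ for every $j\ge1$.

**The pathwise inequality.** Let $J$ be the set of records of $\mathbf Z$ whose values exceed $\tau$. It is empty if $M\le\tau$, and otherwise consists of all records from $t^*$ onward. Define $J^-$ and $J^+$ in the same way from $(Z_1,\dots,Z_{L-1})$ and $(Z_2,\dots,Z_L)$, each indexed by $1,\dots,L-1$.

We have $J^-=J\setminus\{L\}$, so $h(J^-)=h(J)$ because $g(\cdot,0)=0$. Also,

$$J^\downarrow=\{t\in J^+:Z_{t+1}>Z_1\}.$$

Record values increase, so $J^\downarrow$ is obtained from $J^+$ by deleting an initial segment. Repeated use of (5) gives $h(J^\downarrow)\le h(J^+)$. Therefore

$$\mathbf 1\{M>\tau\}\,\delta^*_{t^*}(\mathbf Z)=v_Lw(J)\ge v_L\big(\mathbf 1\{M>\tau\}+h(J^-)-h(J^+)\big).$$

Under Hypothesis 2, $J^-$ and $J^+$ have the same law. Taking expectations proves Theorem 1(i). ∎

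### A.3 A least favorable word

A *word* is a sequence of distinct positive numbers. Its *pattern* is the relative order of its entries. Pad a finite word of length $\ell$ with zeros on both sides. Its *windows* are the $\ell+L-1$ blocks of $L$ consecutive positions that meet the word. A window is *interior* if it contains no padding.

**Lemma 6.** *For every $\varepsilon>0$ there is a finite word of length at least $L$, with a nonempty set of high entries exceeding all its other entries, that has the following property. Call a window marked if it contains a high entry, and let $H$ be the number of marked windows. For a marked window $z$, let $t(z)$ be the position of its first high entry. Then every rank-based localizer satisfies*

$$\sum_{z\text{ marked and interior}}\delta_{t(z)}(z)+2(L-1)\le(v_L+\varepsilon)H.\tag{7}$$

*Proof.* **Construction.** Consider a random binary tree that is empty with probability $1/2$, and otherwise has a root with independent left and right copies of itself. Its size generating function solves (4). The size is therefore finite almost surely, and has the law of the number of upward steps before the walk reaches $-1$. By Lemma 5, it is at least $n$ with probability $u_n$.

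Turn the tree into a pattern $B$ recursively. List the left subtree, then the root, then the right subtree. Make the root largest, and make every entry of the left subtree larger than every entry of the right subtree.

With independent copies $B_1,B_2,\dots$, form the infinite ordered sequence

$$W=e_1B_1e_2B_2\cdots.$$

The high entries are $e_1<e_2<\cdots$, and they exceed all entries of all blocks. For $i<j$, every entry of $B_i$ exceeds every entry of $B_j$. The records of $W$ are exactly the $e_i$.

Let $p(\sigma)$ be the probability that the first $L$ entries of $W$ have pattern $\sigma$, and let $R(\sigma)$ be the number of records of $\sigma$. Let $\nu_i(\sigma,j)$ count the length-$L$ windows that start in $e_iB_i$, have pattern $\sigma$, and have their first high entry at their $j$-th record. We claim that

$$\mathbb E\,\nu_1(\sigma,j)=p(\sigma),\qquad1\le j\le R(\sigma).\tag{8}$$

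**Proof of (8).** For $j=1$ the window must start at $e_1$, and the claim is immediate.

Let $j=k+1$ with $k\ge1$. Fix a tree address, that is, a finite string of left and right moves, with exactly $k-1$ left moves. Condition on its presence in the tree of $B_1$. Let $a_1$ be its node, and let $a_2,\dots,a_k$ be the ancestors at which the path turns left, nearest first. Let $C_i$ be the block formed by the right subtree of $a_i$. The conditioning concerns only nodes on the path, so the $C_i$ are independent copies of $B$, independent of $B_2,B_3,\dots$.

The part of $W$ starting at $a_1$ is

$$a_1C_1a_2C_2\cdots a_kC_k\,e_2B_2e_3B_3\cdots.$$

Here $a_1<\dots<a_k<e_2<\cdots$. The blocks $C_1,\dots,C_k,B_2,\dots$ are in decreasing order, and all lie below $a_1$. This suffix therefore has the same pattern law as $W$, and its first high entry is its $(k+1)$-th record.

An address with $k-1$ left moves and $r$ right moves is present with probability $2^{-(k+r)}$. Summing over such addresses gives

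$$\mathbb E\,\nu_1(\sigma,k+1)=p(\sigma)\sum_{r\ge0}\binom{r+k-1}{r}2^{-(k+r)}=p(\sigma).$$

**Passing to a finite word.** A window starting in $e_iB_i$ is marked exactly when it starts at $e_i$ or at one of the last $L-1$ entries of $B_i$. Hence

$$\sum_{\sigma,j}\nu_i(\sigma,j)=1+\min(|B_i|,L-1),$$

which has mean $\sum_{n=0}^{L-1}u_n=1/v_L$.

Each $\nu_i$ is the same bounded function of $(B_i,\dots,B_{i+L-1})$. The strong law, applied along residue classes modulo $L$, shows that all their averages converge almost surely. Fix a realization on which they do, and truncate $W$ after $e_nB_n$. Truncation and padding change the counts by $O(L)$, so $H=n/v_L+o(n)$.

A rank-based localizer uses one probability vector for each pattern. Uniformly over such localizers, the sum in (7) is therefore at most

$$\sum_\sigma\max_j\sum_{i\le n}\nu_i(\sigma,j)=n\sum_\sigma p(\sigma)+o(n)=n+o(n).$$

Take $n$ large, and assign positive values with the required order. ∎

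The property (7) depends only on the pattern and on which entries are high. We are free to choose the values.

### A.4 Proof of the minimax upper bounds

**Moving maxima.** For a word $c=(c_1,\dots,c_\ell)$, set

$$Z_t=\max_{1\le i\le\ell}c_i\xi_{t-i},\tag{9}$$

where the shocks $\xi_t$ are positive and i.i.d., with a continuous distribution and $\mathbb P(\xi_0>x)\sim\kappa/x$ for some $\kappa>0$. This sequence is stationary and finitely dependent, with a continuous marginal.

Exactly $\ell+L-1$ shocks affect $\mathbf Z$. Each multiplies one window of the padded word, and $\mathbf Z$ is the coordinatewise maximum of these products. The probability that two of the shocks exceed $x^{3/4}$ is $O(x^{-3/2})$. Thus, conditional on $M>x$, all shocks but one are negligible on the scale $x$ with probability tending to one.

It follows that (1) holds with $\alpha=1$, and that

$$Q=z/\max z,\quad\text{where the window }z\text{ is drawn with probability proportional to }\max z.\tag{10}$$

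The same argument gives $\Theta_j=c_{I+j}/c_I$, with zero padding and $\mathbb P(I=i)\propto c_i$. The entries are distinct, so the sequence belongs to $\mathcal R$.

**Proof of Theorem 1(ii).** Take the pattern in Lemma 6, of length $\ell$. For distinct positive integers $k_1,\dots,k_L$, define

$$\bar\delta(k_1,\dots,k_L)=\int_1^2\delta(y4^{k_1},\dots,y4^{k_L})\,dy.$$

Color each $L$-element subset of $\mathbb N$ by the integer parts of all coordinates of $\bar\delta/\varepsilon$ on its $L!$ orderings, listed by pattern. There are finitely many colors. By Ramsey's theorem, some set $K$ of $\ell$ integers has all its $L$-subsets of one color.

Evaluating $\bar\delta$ on the orderings of one fixed $L$-subset of $K$ defines a rank-based localizer $\delta^\circ$, which we extend by the uniform vector on inputs with ties. On every tuple of distinct elements of $K$, the vectors $\bar\delta$ and $\delta^\circ$ differ by at most $\varepsilon$ in each coordinate.

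Give the word the values $\{4^k:k\in K\}$ in the prescribed order. Let $\tau$ be $3/4$ of its smallest high value. For $y\in[1,2]$, we have $yc_i>\tau$ exactly when $c_i$ is high.

Choose $a>0$ with $a\max c<\frac12\min c$. In (9), let each shock be

- uniform on $[1,2]$ with probability $\rho$;
- standard Pareto of index one with probability $\rho^2$;
- uniform on $(0,a)$ otherwise.

Shocks of the third type cannot cause an exceedance. They also cannot alter any coordinate to which a shock of the first type contributes.

As $\rho\downarrow0$, outside an event of probability $O(\rho^2)$, failure occurs exactly when one shock of the first type multiplies a marked window and all other relevant shocks are of the third type. Thus $\mathbb P(M>\tau)=\rho H+O(\rho^2)$.

If the marked window $z$ is interior, then $\mathbf Z=yz$ with $y$ uniform on $[1,2]$, and $t^*=t(z)$. The success probability is then at most $\delta^\circ_{t(z)}(z)+\varepsilon$. There are $2(L-1)$ non-interior windows. By (7),

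$$\operatorname{Acc}_\tau(\delta)\le\frac{\rho(v_L+2\varepsilon)H+O(\rho^2)}{\rho H+O(\rho^2)}.$$

This is at most $v_L+3\varepsilon$ for small $\rho$. Since $\varepsilon$ is arbitrary, part (ii) follows. ∎

**Proof of Theorem 1(iii).** Use the same pattern. For $0<\eta<1/2$, place its high values in $(1-\eta,1]$ and its other values in $(0,\eta)$. Take standard Pareto shocks of index one.

Outside an event of probability $O(\tau^{-3/2})$, failure requires one shock $y>\tau$, with all others at most $\tau^{3/4}$. For large $\tau$, the other shocks neither cause exceedances nor alter the coordinates to which $y$ contributes.

If $\tau/(1-\eta)<y\le\tau/\eta$, the exceedances are exactly the high entries of the corresponding window. If that window is interior, $\mathbf Z$ also has its pattern. This range of $y$ has probability $(1-2\eta)/\tau$, and the rest of $\{y>\tau\}$ has probability $2\eta/\tau$. Hence (7) gives

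$$\limsup_{\tau\to\infty}\ \sup_{\delta\text{ rank-based}}\operatorname{Acc}_\tau(\delta)\le v_L+\varepsilon+\frac{2\eta(\ell+L-1)}{(1-2\eta)H}.$$

The last term is below $\varepsilon$ for small $\eta$, which proves part (iii). ∎

### A.5 Proof of the optimal high-tolerance law

Replacing $(Z_t,\tau)$ by $(Z_t^\alpha,\tau^\alpha)$, we may assume $\alpha=1$ here and in Appendix A.6. Write

$$\Delta(z)=\max_{t\le L}\big(m_t(z)-m_{t-1}(z)\big),$$

so that $\pi_L^*=\mathbb E\Delta(Q)$.

**Conditional law.** On failure, $t^*=t$ exactly when

$$m_{t-1}(\mathbf Z/M)\le\tau/M<m_t(\mathbf Z/M).$$

By (1), $\tau/M$ converges jointly with $\mathbf Z/M$ to a uniform variable on $(0,1)$ independent of $Q$. The boundaries of these events have limiting probability zero. This proves Theorem 2(i).

In particular, if $\delta(z)=f(z/\max z)$ and $f$ is almost surely continuous at $Q$, then

$$\operatorname{Acc}_\tau(\delta)\to\mathbb E\sum_tf_t(Q)d_t(Q).\tag{11}$$

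This proves the assertion in part (ii) about a unique maximizer.

**Upper bound.** Let $G(x)=\mathbb P(M>x)$. For any localizer,

$$G(\tau)\operatorname{Acc}_\tau(\delta)=\mathbb E\sum_t\delta_t(\mathbf Z)\,\mathbf 1\{m_{t-1}(\mathbf Z)\le\tau<m_t(\mathbf Z)\}.$$

Fix $\Lambda>1$, integrate over $\tau\in[x,\Lambda x]$, and divide by $xG(x)$. This gives

$$\int_1^\Lambda\operatorname{Acc}_{xy}(\delta)\frac{G(xy)}{G(x)}\,dy\le\mathbb E\big[\min(\Delta(\mathbf Z)/x,\Lambda)\mid M>x\big].$$

Let $x\to\infty$. Fatou's lemma and (1) yield

$$\log\Lambda\cdot\liminf_\tau\operatorname{Acc}_\tau(\delta)\le\mathbb E\min(Y\Delta(Q),\Lambda)=\mathbb E\Big[\Delta(Q)\Big(1+\log\frac{\Lambda}{\Delta(Q)}\Big)\Big]\le\pi_L^*\log\Lambda+1.$$

The last step uses $s(1-\log s)\le1$ on $(0,1]$. Divide by $\log\Lambda$ and let $\Lambda\to\infty$.

**Attainment with ties.** The rules $f_t^{(k)}=d_t^k/\sum_sd_s^k$ are scale invariant and continuous away from zero. They converge pointwise to the uniform law on the maximizers of $d_t$. By bounded convergence, their limiting accuracies $a_k$ in (11) tend to $\pi_L^*$, and

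$$\varepsilon_k=\mathbb E\|f^{(k+1)}(Q)-f^{(k)}(Q)\|_1\to0.$$

Choose $x_k>0$ with $x_{k+1}\ge(k+1)x_k$, so large that for all $\tau\ge x_k$,

$$|\operatorname{Acc}_\tau(f^{(k)})-a_k|\le1/k,\qquad\mathbb P(M\ge k\tau\mid M>\tau)\le2/k,$$

$$\mathbb E\big[\|f^{(k+1)}(\mathbf Z)-f^{(k)}(\mathbf Z)\|_1\mid M>\tau\big]\le\varepsilon_k+1/k.$$

Let $\delta$ use $f^{(k)}$ when $M\in[x_k,x_{k+1})$, and guess uniformly when $M<x_1$. If $\tau\in[x_k,x_{k+1})$ and $\tau<M<k\tau$, then $\delta$ uses $f^{(k)}$ or $f^{(k+1)}$. Hence

$$|\operatorname{Acc}_\tau(\delta)-a_k|\le\varepsilon_k+4/k.$$

This completes Theorem 2(ii). ∎

### A.6 Gradual build-up and the square-root law

**Proof of Proposition 3.** Use (9) with $c=(1,2,\dots,k)$ and standard Pareto shocks. By (10), $\pi_L^*=\sum_z\Delta(z)/\sum_z\max z$, with sums over windows.

There are $L$ windows with maximum $k$, and one with maximum $j$ for each $1\le j<k$. Thus $\sum_z\max z=Lk+k(k-1)/2$. The $L-1$ windows starting before the word have $\Delta=1$, and the window starting at entry $j$ has $\Delta=j$. This gives the formula for $\pi_L^*$.

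Each window has a unique maximum, so (11) applies to the argmax. At that position, the running maximum increases by $k$ in the window starting at entry $k$, and by one in each of the other $k+L-2$ windows. This gives the formula for $\pi_L(\Theta)$. ∎

**Proof of Theorem 2(iii).** Applying part (ii) to the argmax gives $\pi_L^*\ge\pi_L(\Theta)$ on $\mathcal R$. Applying it to $\delta^*$ gives $\pi_L^*\ge v_L$. Proposition 3 with $k=\lceil\sqrt{2L}\rceil$ gives sequences in $\mathcal R$ with $\pi_L^*\sim\sqrt{2/L}$. It remains to prove the second lower bound.

Let $(X_1,\dots,X_{2L})$ be the angular limit in (1) for a window of length $2L$. Let $f$ be continuous and homogeneous of degree one on $[0,\infty)^L$, with $0\le f\le\max$. For $1\le s\le L+1$,

$$\frac{\mathbb P(f(Z_s,\dots,Z_{s+L-1})>x)}{\mathbb P(\max_{1\le t\le2L}Z_t>x)}\to\mathbb P\big(Yf(X_s,\dots,X_{s+L-1})>1\big)=\mathbb Ef(X_s,\dots,X_{s+L-1}).\tag{12}$$

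By stationarity, the last expectation does not depend on $s$.

Put $\mu_s=\max(X_s,\dots,X_{s+L-1})$ and $\Delta=\Delta(X_1,\dots,X_L)$. The same calculation for length $L$ gives $\mathbb P(\Delta(\mathbf Z)>x)/G(x)\to\pi_L^*$. Hence $\pi_L^*=\mathbb E\Delta/\mathbb E\mu_1$.

Fix $0<\eta<1$. Since $\Delta\ge X_1$, the shift invariance in (12) gives

$$\begin{aligned}
\mathbb E\Delta&\ge\mathbb E[\Delta;\,X_1\le\eta^2\mu_1]+\mathbb E(X_1-\eta^2\mu_1)_+\\
&=\mathbb E[\Delta;\,X_1\le\eta^2\mu_1]+\frac1L\,\mathbb E\sum_{t=1}^L(X_t-\eta^2\mu_t)_+.
\end{aligned}\tag{13}$$

Consider the event

$$\mathcal G=\{\mu_1>0,\ X_1\le\eta^2\mu_1,\ \eta\mu_{L+1}\le\mu_1\}.$$

On $\mathcal G$ we have $\eta^2\mu_t\le\eta\mu_1$ for $t\le L$, because $\mu_t\le\max(\mu_1,\mu_{L+1})$. Moreover, whenever $\mu_1-k\Delta>0$, the $(k+1)$-th last record of $(X_1,\dots,X_L)$ exists and has value at least $\mu_1-k\Delta$. Comparing a decreasing sum with its integral, we obtain on $\mathcal G$

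$$\sum_{t=1}^L(X_t-\eta^2\mu_t)_+\ge\sum_{k\ge0}\big((1-\eta)\mu_1-k\Delta\big)_+\ge\frac{(1-\eta)^2\mu_1^2}{2\Delta}.$$

Insert this in (13) and use the arithmetic–geometric mean inequality:

$$\mathbb E\Delta\ge(1-\eta)\sqrt{2/L}\ \mathbb E[\mu_1;\mathcal G].$$

On the complement of $\mathcal G$,

$$\mathbb E[\mu_1;\mathcal G^c]\le\eta^{-2}\mathbb EX_1+\eta\,\mathbb E\mu_{L+1}\le(\eta^{-2}\pi_L^*+\eta)\,\mathbb E\mu_1.$$

Consequently,

$$\pi_L^*\ge(1-\eta)(1-\eta-\eta^{-2}\pi_L^*)\sqrt{2/L}.$$

If $\pi_L^*>\sqrt{2/L}$, there is nothing to prove. Otherwise take $\eta=L^{-1/6}$. Then $\eta^{-2}\pi_L^*\le\sqrt2\,\eta$, and the product of the two brackets is at least $1-4\eta$. ∎

### A.7 Proof of the clustering bound

On failure, let $t^*$ be the $K$-th last record. Every record from $t^*$ onward exceeds $\tau$, so $K\le N$. Therefore

$$\delta^{(n)}_{t^*}\ge\frac{2(n+1-K)_+}{n(n+1)}\ge\frac{2(n+1-N)}{n(n+1)}.$$

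Taking conditional expectations proves the first inequality of Proposition 4.

As a function of $x=1/\theta$, the $n$-th bound is the line through the graph of the convex function $1/(2x-1)$ at $x=(n+1)/2$ and $x=(n+2)/2$. The maximum of these lines is thus the piecewise linear interpolant of that function. It is attained at $n=\lfloor2/\theta\rfloor-1$, and for this $n$,

$$\psi(\theta)\ge\frac{\theta}{2-\theta},\qquad\frac1{n+1}<\psi(\theta)\le\frac1n.$$

For sharpness, fix $\theta$, take this $n$, and write $\psi=\psi(\theta)$. Use (9) with standard Pareto shocks and

$$c=(1-n\psi,\ 1-(n-1)\psi,\ \dots,\ 1),$$

omitting the first entry if it is zero. Then $\sum_ic_i=n+1-\psi n(n+1)/2=1/\theta$.

As $L\to\infty$, all but a bounded number of the $L+O(1)$ windows contain the whole word. Each of these has maximum one and $\Delta=\psi$. The single-shock calculation leading to (10) gives

$$\lim_{\tau\to\infty}\theta_L=\frac{\sum_z\max z}{L\sum_ic_i}\longrightarrow\theta,\qquad\pi_L^*=\frac{\sum_z\Delta(z)}{\sum_z\max z}\longrightarrow\psi(\theta).$$

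This proves Proposition 4. ∎
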